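# Optimal Behavior Policies for Approximate Universal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor trained to within KL divergence $\eta$ of a universal mixture can be far less accurate on a rare task under a rarely explored policy. Known bounds multiply the two rarities, and the product is attained for a particular training policy. We ask what remains when the training policy is chosen optimally, and whether information shared by a task and its deployment policy must be paid for twice. For the mixture of AIXI, it is paid for once. One behavior policy gives prediction error $O(k+\eta k2^k)$ at every horizon, for every computable stochastic task and policy of joint complexity $k$. The order $k2^k$ is optimal, whereas the universal mixture of policies pays nearly $4^k$. For the normalized mixture of environments that always respond, the optimal coefficient at horizon $H$ is $2^{k+\min\{k,b(H)\}+O(\log k)}$, where $b$ is the inverse busy beaver function. In that mixture, shared information is paid for once at computably bounded horizons and twice in the limit. As a by-product, symmetry of information for online algorithmic probability, which is known to fail, holds with an optimal logarithmic error once one of the two parties has a halting oracle.

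## 1 Introduction

An agent learns its world model from data collected by a behavior policy, and that policy is a design choice. Suppose training tasks are drawn from a universal prior and the model is later used in an environment $\mu$ under a policy $\pi$. The two are usually related, because $\pi$ was built to solve $\mu$. If the task has a password, the policy contains the same password. The prior must guess it to produce the task. The behavior policy does not see the task label, so it apparently must guess the password again to reach the relevant branch. We ask whether a well-chosen behavior policy can avoid the second payment.

**From fixed to optimal behavior.** In passive prediction, Li and Teng (2026) show that KL error $\eta$ to a universal mixture gives cumulative squared error $O(K(\mu)+\eta2^{K(\mu)})$, and that this order is sharp. Under interaction, Suwandi (2026) replaces $2^{K(\mu)}$ by a joint coverage coefficient $\Gamma(\mu,\pi;\beta)$, where $\beta$ is the behavior policy. That paper bounds $\Gamma$ by the product of task rarity and policy rarity, and its Theorem 2 attains the product for one fixed pair $\pi,\beta$. Its Proposition 9, applied with universal weights on policies, gives
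$$\Gamma=O\big(2^{K(\mu)+K(\pi)}\big).$$
When $\pi$ is computed from a shortest program for $\mu$, this can be the square of the passive penalty, although the pair contains no more information than the task.

**Contributions.** We minimize over $\beta$ the worst coverage among pairs with $K(\mu,\pi)\le k$.

1. *Shared information is paid for once in the mixture of AIXI* (Section 3). A single behavior policy achieves $\Gamma=O(k2^k)$ for all pairs and all horizons (Theorem 1). No policy removes the factor $k$ (Theorem 2). The universal mixture of policies is nearly quadratically worse (Proposition 1). These results also give a sharp one-sided symmetry of information (Corollary 1).
2. *A busy beaver transition in the estimable mixture* (Section 4). For the normalized mixture used by Suwandi, the optimal exponent is $k+\min\{k,b(H)\}+O(\log k)$. At large horizons the optimal coefficient is $\Theta(4^k2^{-K(k)})$, even among incomputable behavior policies (Theorem 3).
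3. *Minimax prediction error* (Section 5). Multiplying these coefficients by $\eta$ gives the optimal worst-case prediction errors (Corollary 2).

### 1.1 Related work

**Online complexity.** Chernov et al. (2008) study online complexity and online a priori probability. Bauwens (2014) shows that each side of a dialogue can be almost as complex as the whole dialogue, so the product of the universal environment and policy semimeasures can be nearly the square of the joint a priori probability. The exponent two in Proposition 1 is therefore due to Bauwens. The same product is the dualistic mixture of Wyeth and Hutter (2025). Bauwens and Marchenko (2025) restore additivity under space bounds by factoring a computable joint law. These additivity results restrict both factors. Our question fixes the environment factor and leaves the policy factor arbitrary, so the earlier lower bounds do not apply.

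**Total and partial programs.** Total and partial conditional probabilities can differ exponentially on individual short strings (see Bauwens, 2009, Lemma 2.8). Theorem 3 shows that an optimal behavior policy compensates for such differences until busy beaver horizons. Its proof uses the standard device of describing a late stage of an enumeration by the leading bits of a count (Vereshchagin and Shen, 2017).

**Coverage and logarithmic potentials.** Optimizing a coverage coefficient is the idea behind coverability (Xie et al., 2023). Here only the actions can be optimized, since the prior supplies the percepts. Our upper bound repairs violated constraints and charges the repairs to a logarithmic potential, as in the coordinate descent method of Agarwal et al. (2014). Related harmonic constraints occur in online proportional fairness (Banerjee et al., 2023), and Bauwens and Kuznetsov (2026) use a repair loop to build semimeasures in a different game. Our potential must also survive unbounded extensions of stochastic programs that may stall.

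## 2 Causal setup

Actions and percepts are bits. A history is $h=a_1e_1\cdots a_te_t$, with length $|h|=t$, and $g\preceq h$ means that $g$ is a prefix of $h$. For an environment $\nu$ and a policy $\pi$, write
$$\nu(h)=\prod_{s\le t}\nu(e_s\mid h_{<s},a_s),\qquad \pi(h)=\prod_{s\le t}\pi(a_s\mid h_{<s}).$$
Set $P_\nu^\pi(h)=\nu(h)\pi(h)$ and $P_\nu^\pi(ha)=P_\nu^\pi(h)\pi(a\mid h)$.

The prefix complexity of a finite object is $K$. We use the coding theorem: if $m\ge0$ is lower semicomputable and $\sum_zm(z)<\infty$, then $m(z)=O(2^{-K(z)})$ (Li and Vitányi, 2008, Section 4.3). Positive constants $c,C$ depend only on the reference machines and may change between occurrences.

**Programs.** Following Suwandi (2026, Section 3.2), fix a universal machine with a random tape that receives one action at a time and may answer with a percept. Its programs form a computably enumerable prefix-free set. Universality means that a sampler computed from a string $z$ by a fixed algorithm has a program of length at most $K(z)+O(1)$. Let $\nu_p(h)$ be the probability that program $p$ answers the actions of $h$ with the percepts of $h$. A program is *total* if it almost surely answers every action of every finite action string. Its law is then *estimable*. Policy programs are defined with the roles exchanged.

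A *seed* is an infinite binary sequence consisting of a program followed by its random tape. Let $\lambda$ be the uniform measure, $O(h)$ the effectively open set of seeds that produce $h$, and $\Omega_{\rm tot}$ the set of seeds that answer on every action string. The chronological semimeasure underlying AIXI (Hutter, 2005) is, up to constant factors,
$$M(h)=\sum_p2^{-|p|}\nu_p(h)=\lambda(O(h)).$$

**Two mixtures.** Let $K(\nu)$ be the length of a shortest program for the law $\nu$. Both mixtures use normalized weights $w_\nu\propto2^{-K(\nu)}$ on distinct laws.

- The *estimable mixture* $\xi_U$ ranges over estimable laws. This is Suwandi's mixture.
- The *AIXI mixture* $\xi_\bot$ ranges over the laws of all programs. A run that fails to answer emits an absorbing extra percept $\bot$.

All histories below are free of $\bot$. Behavior after $\bot$ plays no role. We have
$$cM(h)\le\xi_\bot(h)\le CM(h),\qquad \xi_U(h)\le C\lambda\big(O(h)\cap\Omega_{\rm tot}\big)\le CM(h).\tag{1}$$
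The first inequality holds because one program samples $M$, by reading a seed from its random tape. The upper bounds follow by choosing one shortest program per law. Almost every tape makes a total program into a seed in $\Omega_{\rm tot}$, since there are countably many finite action strings.

**Optimal coverage.** A *target* is a pair $(\mu,\pi)$ consisting of an estimable environment and an estimable policy. Its complexity $K(\mu,\pi)$ is the least $K(p,q)$ over programs $p,q$ for them. For $\xi\in\{\xi_U,\xi_\bot\}$, define
$$\Gamma_H(\mu,\pi;\beta)=\max_{|h|<H,\ a}\frac{P_\mu^\pi(ha)}{P_\xi^\beta(ha)},\qquad
\Gamma^\star_\xi(k,H)=\inf_\beta\max_{K(\mu,\pi)\le k}\Gamma_H(\mu,\pi;\beta),$$
with $0/0=0$. The infimum is over all policies, computable or not. By marginalization, $\Gamma_H\le G$ holds whenever $P_\mu^\pi\le G\,P_\xi^\beta$ on all histories of some length $H'\ge H$.

For a normalized causal model $\rho$, the prediction error and its minimax value are
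$$S_H^\pi(\mu,\rho)=\sum_{|h|<H,\ a}P_\mu^\pi(ha)\,\lVert\mu(\cdot\mid h,a)-\rho(\cdot\mid h,a)\rVert_2^2,$$
$$S^\star_\xi(k,H,\eta)=\inf_\beta\ \sup_{\rho:\ D_{\rm KL}(P_\xi^\beta\Vert P_\rho^\beta)\le\eta}\ \max_{K(\mu,\pi)\le k}S_H^\pi(\mu,\rho).$$
The divergence is taken at horizon $H$, in bits. For any $\rho$ within this budget, Theorem 1 of Suwandi (2026) gives
$$S_H^\pi(\mu,\rho)\le2\ln2\,\Big(\log_2\frac1{w_\mu}+\eta\,\Gamma_H(\mu,\pi;\beta)\Big).\tag{2}$$

### 2.1 What a behavior policy can cover

Two histories *split at an action* if neither is a prefix of the other and their first differing symbol is an action. Splitting at a percept is defined likewise. Histories that split at a percept have disjoint sets $O(h)$. A *fan* is a finite set of histories that pairwise split at actions.

A *policy semimeasure* is a function $B\ge0$ on histories such that $B(\varnothing)\le1$, $B(hae)$ does not depend on $e$, and $B(h0e)+B(h1e)\le B(h)$. Normalizing its conditionals gives a policy $\beta\ge B$. The next lemma restates the alternating sum and maximum recursion used by Bauwens (2014, Appendix A).

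**Lemma 1 (Fans).**

(i) For each fan $T$, one can compute a deterministic environment $\nu_T$ that gives probability one to every member of $T$ and emits $0$ after round $\max_{h\in T}|h|$. Hence $\sum_{h\in T}\pi(h)\le1$ for every policy or policy semimeasure $\pi$.

(ii) If $f\ge0$ satisfies $\sum_{h\in T}f(h)\le1$ for every fan, then some policy $\beta$ satisfies $\beta(h)\ge f(h)$ for all $h$.

*Proof.* After actions $a_1\cdots a_t$, let $\nu_T$ emit the $t$-th percept of any member of $T$ with these first $t$ actions, or $0$ if there is none. Two such members share their first $t$ percepts, since they do not split at a percept. Under $P_{\nu_T}^\pi$, the members of $T$ are disjoint events with probabilities $\pi(h)$. This proves (i).

For (ii), let $V(g)$ be the supremum of $\sum_{h\in T}f(h)$ over fans whose members all have prefix $g$. Set $B(\varnothing)=1$ and $B(hae)=V(ha)$. Then $f(h)\le V(h)\le B(h)$. The union of a fan extending $h0$ and a fan extending $h1$ is a fan, so $V(h0)+V(h1)\le V(h)$. Thus $B$ is a policy semimeasure, which we normalize. ∎

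Call a fan *$k$-simple* if each member is generated by some deterministic target of complexity at most $k$.

**Lemma 2 (Lower bounds from fans).** Let $T$ be a nonempty $k$-simple fan whose members have length at most $H/2$, and put $G=\sum_{h\in T}1/\xi(h)$. Then
$$\Gamma_\xi^\star(k,H)\ge G,\qquad S_\xi^\star(k,H,\eta)\ge\tfrac12\big\lfloor\tfrac12\min\{H,\eta G\}\big\rfloor.$$

*Proof.* For any $\beta$, Lemma 1 gives a member $h$ with $P_\xi^\beta(h)\le1/G$. Its target reaches $h$ surely, which proves the first claim.

For the second, we use the perturbation of Li and Teng (2026) and Suwandi (2026). Let $N=\lfloor\frac12\min\{H,\eta G\}\rfloor$. Let $\rho$ equal $\xi$, except that it is uniform at the next $N$ history-action pairs of this target after $h$. Each pair has training probability at most $1/G$ and local divergence at most $\log_23<2$. By the chain rule, the training KL is at most $2N/G\le\eta$. Each pair contributes at least $1/2$ to the squared error. ∎

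## 3 Shared information in the AIXI mixture

For a general prior, no behavior policy avoids the second payment.

**Example 1 (Passwords).** For $x\in\{0,1\}^n$, let $\mu_x$ emit $0$ before round $n$. From round $n$ on, it emits $1$ exactly when the first $n$ actions were $x$. Let $\pi_x$ play $x$ followed by zeros, and take $H>n$. The successful histories of length $n$ form a fan. Under the uniform prior on these tasks, every $\beta$ therefore has $\Gamma_H(\mu_x,\pi_x;\beta)\ge4^n$ for some $x$.

Now move half of the prior to one environment that accepts every password. Playing a uniform password followed by zeros gives $\Gamma_H\le2^{n+1}$ for every $x$.

The added environment obtains the shared information from the actions. We show that a universal prior always contains enough environments of this kind.

**Theorem 1 (One behavior policy for all targets).** There is a policy $\beta^\star$ such that, under $\xi_\bot$, every target and every horizon satisfy
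$$\Gamma_H(\mu,\pi;\beta^\star)\le C\,\big(K(\mu,\pi)+2\big)\,2^{K(\mu,\pi)}.$$

If the list of targets of complexity at most $k$ were known, we could average their trajectory laws and factor the result into an environment and a policy. Describing that list costs about $k$ further bits, which restores the second payment. We instead add environments to the prior while the list is being enumerated.

### 3.1 Incremental covering

**Lemma 3 (Rational approximation).** Given a program $p$, an algorithm outputs tables of strictly positive rational conditional distributions for rounds $1,2,\ldots$, possibly stalling at some round. If $p$ is total, it never stalls and the resulting law is at least $\nu_p/2$. The same holds for policies.

*Proof.* For total $p$, the values $\nu_p(h)$ are computable, because they are lower semicomputable and sum to one for each action string. Mix $\nu_p$ with the fair coin, with weights $3/4$ and $1/4$. The resulting conditionals are positive and computable. In round $t$, search for positive rational probability vectors that exceed $1-2^{-t-2}$ times these conditionals. Their product is at least $\frac34\cdot\frac34\nu_p$. For other programs, run the same search, which either stalls or outputs positive rational probability vectors. ∎

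A *presentation* is a computable process with an increasing sequence of finite index sets $I_s$. Each index $i$ has a fixed integer $k_i\ge0$, with $\sum_i2^{-k_i}\le1$. At stage $s$, each $i\in I_s$ has a depth $D_i(s)\ge1$, nondecreasing in $s$. It also has positive rational conditionals $\mu_i,\pi_i$ through that depth, which are never revised. Put
$$P_i(h)=\mu_i(h)\pi_i(h),\qquad u_i=\frac{2^{-k_i}}{k_i+2}.$$

A *repair* at stage $s$ is a triple $(T,\ell,\epsilon)$. Here $T$ is a fan, $\ell:T\to I_s$ is a labeling with $|g|=D_{\ell(g)}(s)$, and $\epsilon>0$ is rational. Given a list of repairs, define
$$r_i(h)=2^{-k_i}+\sum_{(T,\ell,\epsilon)}\ \sum_{g\in T:\ \ell(g)=i,\ g\preceq h}\frac{\epsilon}{\mu_i(g)}.\tag{3}$$
This will be the effective prior weight of $\mu_i$ at $h$.

**Lemma 4 (Incremental covering).** From a presentation, one can uniformly enumerate repairs of total weight $\sum\epsilon\le1$ with the following property. For every stage $s$, some policy $\beta_s$ satisfies
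$$r_i(h)\,\beta_s(h)\ge u_i\,\pi_i(h)\qquad(i\in I_s,\ |h|=D_i(s)).\tag{4}$$

*Proof.* *Step 1. The algorithm.* At stage $s$, let $\epsilon$ be the least value of $2^{-k_i}\mu_i(h)$ over $i\in I_s$ and $|h|=D_i(s)$. Search the finitely many labeled fans allowed at this stage for one with
$$\sum_{h\in T}\frac{u_{\ell(h)}\,\pi_{\ell(h)}(h)}{r_{\ell(h)}(h)}>1,\tag{5}$$
where $r$ uses the repairs made so far. If one exists, add $(T,\ell,\epsilon)$ and repeat. Otherwise, pass to the next stage.

*Step 2. Repairs raise a potential.* Let $W$ be the total weight spent so far, and set
$$\Phi=\sum_{i\in I_s}u_i\sum_{|h|=D_i(s)}P_i(h)\log_2\big(2^{k_i}r_i(h)\big).$$
Passing to the next stage leaves $\Phi$ unchanged. A new index contributes zero. For an old index $i$, all histories labeled $i$ have length at most its previous depth, so $r_i$ is constant on the extensions of each history at that depth.

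A repair raises $r_i(h)$ by $\epsilon/\mu_i(h)$ for each $h\in T$ with label $i$, and it changes no other term. This increment is at most $2^{-k_i}\le r_i(h)$. Since $\log_2(1+x)\ge x$ on $[0,1]$, the potential rises by at least
$$\sum_{h\in T}u_{\ell(h)}P_{\ell(h)}(h)\,\frac{\epsilon}{\mu_{\ell(h)}(h)\,r_{\ell(h)}(h)}>\epsilon,$$
by (5). Hence $W\le\Phi$ at all times.

*Step 3. The potential is bounded.* Equation (3) and Lemma 1(i) give
$$\sum_{|h|=D_i(s)}P_i(h)r_i(h)=2^{-k_i}+\sum_{(T,\ell,\epsilon)}\epsilon\sum_{g\in T:\ \ell(g)=i}\pi_i(g)\le2^{-k_i}+W.$$
If $W\le2$, Jensen's inequality yields
$$\Phi\le\sum_iu_i\log_2(1+2^{k_i+1})\le\sum_iu_i(k_i+2)\le1.$$
A repair made when $W\le1$ leaves $W\le2$, and therefore leaves $W\le\Phi\le1$. By induction, $W\le1$ throughout. Every stage ends, because $\epsilon$ is fixed within it.

*Step 4. The policy.* At the end of stage $s$, let $f(h)$ be the maximum of $u_i\pi_i(h)/r_i(h)$ over $i\in I_s$ with $D_i(s)=|h|$, or zero if there is no such index. No labeled fan satisfies (5), so Lemma 1(ii) gives $\beta_s\ge f$. Later repairs only increase $r_i$. ∎

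*Proof of Theorem 1.* Use as indices the halting programs $i$ of the reference prefix machine that output a pair $(p,q)$, and set $k_i=|i|$. Dovetail Lemma 3 on all these pairs to obtain a presentation. Here $D_i(s)$ is the number of rounds for which both tables have appeared. Put $D_i=\sup_sD_i(s)$ and apply Lemma 4.

Each repair defines a sampler. It follows $\nu_T$ until the history equals some $g\in T$, and then it follows the conditionals of $\mu_{\ell(g)}$, waiting for them if necessary. If $\ell(g)=i$, $g\preceq h$ and $|h|\le D_i$, it gives $h$ probability $\mu_i(h)/\mu_i(g)$.

One program can run each repair's sampler with probability $\epsilon/2$ and each $\mu_i$ with probability $2^{-k_i}/2$. Since $M$ dominates that program, and a fan contains at most one prefix of $h$, we obtain
$$M(h)\ge c\,\mu_i(h)r_i(h)\qquad(|h|\le D_i).$$
By (4),
$$M(h)\beta_s(h)\ge c\,u_iP_i(h)\tag{6}$$
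for $i\in I_s$ and $|h|=D_i(s)$. Summing over extensions gives (6) for all shorter histories too.

With the constant from (6), define
$$f(h)=\frac{c\,\sup\{u_iP_i(h):D_i\ge|h|\}}{M(h)}.\tag{7}$$
Fix a fan and choose an admissible index for each member. At a sufficiently late stage, (6) applies to all these choices, so the corresponding terms sum to at most $\sum_{h\in T}\beta_s(h)\le1$. Taking suprema gives $\sum_{h\in T}f(h)\le1$. Lemma 1(ii) supplies $\beta^\star\ge f$.

For a target $(\mu,\pi)$, choose an index describing it with $k_i=K(\mu,\pi)$. Then $D_i=\infty$ and $P_i\ge P_\mu^\pi/4$. By (1), $P_{\xi_\bot}^{\beta^\star}(h)\ge c\,u_iP_\mu^\pi(h)$ for every $h$. ∎

No choice of $\beta$ would yield this theorem through the product of the two rarities. In Example 1, under any prior, some password has both task weight and behavior probability at most $2^{1-n}$, although its target has complexity at most $n+O(\log n)$.

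### 3.2 Sharpness

All our lower bounds use the following parameters. Let $g_k$ be the history with actions $0^{k+1}$ and percepts $1^k0$. These histories pairwise split at percepts, so $\sum_kM(g_k)\le1$. The coding theorem gives an integer $C_0$ with
$$M(g_k)\le\Lambda:=C_02^{-K(k)}.$$
For a constant integer $d\ge3$ and large $k$, put $n=k-K(k)-d$ and $R=2^n$. Then
$$R/\Lambda=\Theta(2^k),\qquad R^2/\Lambda=\Theta(4^k2^{-K(k)}),\qquad n=k-O(\log k).\tag{8}$$
A shortest program for $k$ also determines $K(k)$. Consequently, an object computed by a fixed algorithm from $k$, $K(k)$, $d$ and an integer below $4R$ has complexity at most
$$K(k)+K(d)+n+O(1)<k,\tag{9}$$
provided $d$ is large enough. We fix such a $d$ for the finitely many algorithms below. A finite history also describes a deterministic target, which reproduces that history and continues with zeros.

**Theorem 2 (The factor $k$ is necessary).** For all large $k$, there is a $k$-simple fan $T$ whose members satisfy $K(h)\le k$ and $|h|\le2^{k-1}$, and for which
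$$\sum_{h\in T}\frac1{M(h)}\ge c\,k2^k.$$
Consequently, $\Gamma^\star_{\xi_\bot}(k,H)=\Theta(k2^k)$ uniformly over $H\ge2^k$.

*Proof.* *Step 1. A growing fan.* For a nonempty binary string $x$, let $h_x$ be $g_k$ followed by actions $x$ with percepts $1^{|x|-1}0$. A finite prefix-free set of strings $x$ gives a fan. In contrast, the histories $h_y$ for the nonempty prefixes $y$ of one string $x$ pairwise split at percepts. Therefore
$$L(x):=\sum_{\varnothing\ne y\preceq x}M(h_y)\le\Lambda.$$
Start with $X=\{0,1\}^n$, whose members are *born* at step $0$. At step $j=1,2,\ldots$, approximate $L$ from below until some $x\in X$ is found with $L(x)>j\Lambda/R$. Replace $x$ by $x0$ and $x1$, both born at step $j$.

Step $R$ cannot finish. Let $j^*<R$ be the last finished step, and let $T=\{h_x:x\in X\}$ for the final set $X$. Fewer than $3R$ strings are ever born, so (9) applies to each history and its target. The lengths are at most $k+1+n+R\le2^{k-1}$.

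*Step 2. A harmonic sum.* Since step $j^*+1$ never finishes, every $x\in X$ has $L(x)\le(j^*+1)\Lambda/R$. If $x$ was born at step $j$, its proper prefixes contribute at least $j\Lambda/R$. Thus
$$M(h_x)\le(j^*+1-j)\Lambda/R.$$
For each $1\le t\le R$, at least $t$ members of $X$ therefore have $M(h_x)\le t\Lambda/R$. Indeed, if $t>j^*$, all members qualify. If $t\le j^*$, the last $t$ steps create $2t$ qualifying strings and delete only $t$ strings. Hence
$$\sum_{h\in T}\frac1{M(h)}\ge\frac R\Lambda\sum_{t=1}^R\frac1t\ge c\,k2^k.$$
Lemma 2, equation (1) and Theorem 1 give the last claim. ∎

### 3.3 The computational power of the behavior policy

The obvious candidate for $\beta^\star$ is a universal mixture of policies. It fails, by the asymmetry discovered by Bauwens (2014). The following short argument gives the precision needed for comparison with our other bounds.

**Proposition 1 (Enumerable behavior pays twice).** Suppose $\beta$ is bounded by a constant multiple of a lower semicomputable policy semimeasure $B$. Under either mixture, for all large $k$ and $H\ge2^k$, some target of complexity at most $k$ has
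$$\Gamma_H(\mu,\pi;\beta)\ge c_\beta\,4^k2^{-K(k)}.$$

*Proof.* Here $d$ may depend on $B$. Set $h^0=g_k$. Given $h^j$, let $z_j=h^j00$, which appends action $0$ and percept $0$. Wait until either $M(z_j)>\Lambda/R$ or $B(z_j)>1/R$ is verified. In the first case set $h^{j+1}=h^j01$, and in the second set $h^{j+1}=h^j10$.

The histories $z_j$ of the first kind extend $g_k$ and pairwise split at percepts, so there are fewer than $R$ of them. Those of the second kind form a fan, so there are also fewer than $R$. Some $z_j$ with $j<2R$ therefore satisfies neither inequality, and $M(z_j)B(z_j)\le\Lambda/R^2$. Its length is at most $k+1+2R<H$. Apply (1), (8) and (9) to its target. ∎

A halting oracle on the policy side alone removes this loss.

**Corollary 1 (One-sided symmetry of information).** There is a policy semimeasure $B$, lower semicomputable relative to the halting problem, such that every history satisfies
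$$\log_2\frac1{M(h)}+\log_2\frac1{B(h)}\le K(h)+\log_2\big(K(h)+2\big)+O(1).$$
Its normalization satisfies Theorem 1. Conversely, for every policy semimeasure, however incomputable, the reverse inequality holds up to $O(1)$ for infinitely many $h$.

*Proof.* The halting problem computes $M$, so the function $f$ in (7) is lower semicomputable relative to it. The same is then true of $V$ and $B$ in the proof of Lemma 1. Apply $B\ge f$ to the target described by $h$, which has complexity at most $K(h)+O(1)$.

Conversely, any policy semimeasure sums to at most one on the fan of Theorem 2. For every large $k$, some member thus has $M(h)B(h)\le C/(k2^k)$, while $K(h)\le k<|h|$. ∎

## 4 A busy beaver transition in the estimable mixture

The samplers in Theorem 1 combine many programs, some of which may stall. They need not belong to the estimable mixture. At a fixed horizon we can truncate them, at the cost of describing a sufficiently large integer. That cost is
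$$b(H)=\min_{H'\ge H}K(H').$$
Thus $b(H)\ge k$ means that $H$ exceeds every integer of complexity below $k$. If $H$ is bounded by a fixed computable function of $k$, then $b(H)=O(\log k)$. The next theorem shows that the truncation cost is unavoidable.

**Theorem 3 (Optimal coverage at every horizon).** For all large $k$ and all $H\ge4k$,
$$\log_2\Gamma^\star_{\xi_U}(k,H)=k+\min\{k,b(H)\}+O(\log k),$$
uniformly in $H$. If $b(H)\ge k$, then
$$\Gamma^\star_{\xi_U}(k,H)=\Theta\big(4^k2^{-K(k)}\big).$$

*Proof.* *Step 1. A horizon-free upper bound.* The function $k\mapsto2^{-k}\#\{z:K(z)\le k\}$ is lower semicomputable and has sum at most two. By the coding theorem, there are at most $C2^{k-K(k)}$ targets of complexity at most $k$. Let $\beta$ choose one uniformly and follow its policy for the whole episode. Each of their environments has weight at least $c2^{-k}$, so $\Gamma_{\xi_U}^\star\le C4^k2^{-K(k)}$.

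*Step 2. A horizon-dependent upper bound.* For each $H'$, modify the presentation in Theorem 1. Admit an index only when its tables are complete through round $H'$, and keep its depth equal to $H'$. Let $\mathcal L_{H'}$ be the list of repairs from Lemma 4.

An environment $\nu_T$ is specified by the finite set $z(T)$ of action strings after which it emits $1$. Distinct sets specify distinct estimable laws. The function
$$m(z)=\sum_{H'}2^{-K(H')}\sum_{(T,\ell,\epsilon)\in\mathcal L_{H'}:\ z(T)=z}\epsilon$$
is lower semicomputable and has sum at most one. The law specified by $z$ therefore has weight at least $c\,m(z)$ in $\xi_U$. For $|h|=H'$, it follows that
$$\xi_U(h)\ge c\,2^{-K(H')}\sum_{(T,\ell,\epsilon)\in\mathcal L_{H'}:\ h\in T}\epsilon.$$
If $i$ describes total programs, the untruncated law $\mu_i$ is estimable and $\xi_U\ge c2^{-k_i}\mu_i$. Averaging these bounds and using (3) gives
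$$\xi_U(h)\ge c\,2^{-K(H')}\mu_i(h)r_i(h)\qquad(|h|=H').$$
Choose $H'\ge H$ with $K(H')=b(H)$, and a stage $s$ by which all such indices with $k_i\le k$ have been admitted. By (4), the policy $\beta_s$ shows that $\Gamma_{\xi_U}^\star\le Ck2^{k+b(H)}$.

*Step 3. The initial fan.* Use the parameters of Section 3.2. For $x\in\{0,1\}^n$, let $h_x$ be $g_k$ followed by actions $x$ with percepts $0^n$. These histories form a $k$-simple fan and have length at most $2k$. By (1) and Lemma 2, $\Gamma_{\xi_U}^\star\ge cR/\Lambda\ge c2^k$.

*Step 4. Extending the fan.* Fix $J=2^j$ with $0\le j\le n-3$, and put $\delta=\Lambda/J$. We extend most of these histories so that they contradict all total seeds outside a set of measure $\delta$. To contradict a seed we must wait for its answer, which may never come. The construction ensures that no seed delays two histories at once.

For each $x$, a *track* holds the current history $h_x$ and a clopen set $E_x$ of excluded seeds, initially empty. A track is either *free* or *waiting*, and all are initially free. Let $O_s$ be a computable increasing sequence of clopen sets with union $O(g_k)$. Let $A_s(y)$ be the clopen set of seeds that, within $s$ steps of dovetailed simulation, are seen to answer every action of the string $y$.

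A waiting track also holds a clopen set $Q_x$. Its *pending set* at stage $s$ is $Q_x\setminus A_s(y_x)$, where $y_x$ is the action string of $h_x$ followed by $0$. Stage $s$ has two parts.

- **(a)** *Release* each waiting track whose pending set has measure at most $\delta/2$. To do so, choose a bit $e$ that differs from the last answer to $y_x$ on at least half of $Q_x\cap A_s(y_x)$, by measure. Append action $0$ and percept $e$ to $h_x$. Add the seeds of $Q_x\cap A_s(y_x)$ whose last answer differs from $e$ to $E_x$, and make the track free.
- **(b)** Process the free tracks in order. For track $x$, remove $E_x$ and all current pending sets from $O_s$. If the remainder has measure greater than $\delta$, make the track wait with $Q_x$ equal to that remainder. Otherwise, append action $0$ and percept $0$ to $h_x$.

All operations are computable. A release adds more than $\delta/4$ of new measure to $E_x\subseteq O(g_k)$, so each track is released at most $4J$ times. Every track is thus eventually free forever or waiting forever.

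The pending sets of the permanently waiting tracks are eventually pairwise disjoint, because each $Q_x$ avoids the earlier pending sets and those sets only shrink. Each lies in $O(g_k)$ and keeps measure greater than $\delta/2$. Hence at most $2J\le R/4$ tracks wait forever.

Every other track is extended at every late stage. Its infinite history is computable and defines a deterministic target, which plays its actions and emits its percepts regardless of input. For such a track, the final set $E_x$ satisfies
$$\lambda\big((O(g_k)\cap\Omega_{\rm tot})\setminus E_x\big)\le\delta.\tag{10}$$
Indeed, after the last change of status of any track, the remainder in (b) increases with $s$ and has measure at most $\delta$. A total seed eventually leaves every pending set. The union of the remainders therefore contains the set in (10).

*Step 5. The horizon.* There are at most $4JR$ releases in all. Divide their number by $R/4$ and let $v\le16J$ be the integer part. Let $s^*$ be the first stage by whose end at least $vR/4$ releases have occurred. Let $H^*$ be twice the greatest length of a track at that time.

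Fewer than $R/4$ releases occur later. At least $R/2$ tracks are therefore eventually free and are never released after $s^*$. Their histories at the end of stage $s^*$ form a fan $T$. Each already contradicts all seeds in its final set $E_x$. By (1) and (10), $\xi_U(h)\le C\delta$ on $T$, so
$$\sum_{h\in T}\frac1{\xi_U(h)}\ge\frac{cRJ}{\Lambda}.\tag{11}$$
Given $k,K(k),d,j$, each target is computed from $x$, and $H^*$ is computed from $v$.

*Step 6. Choice of parameters.* Suppose $b(H)\ge k$ and take $j=n-3$. This choice needs no separate description, and $v\le2R$. By (9), $T$ is $k$-simple and $K(H^*)<k$, so $H>H^*$. Lemma 2 and (11) give $\Gamma_{\xi_U}^\star\ge cR^2/\Lambda$, which matches Step 1.

For general $H$, run the construction with $k'=k-3\lceil\log_2k\rceil$ in place of $k$, and let $n'$ be the corresponding value of $n$. The spare bits describe $j$, so $T$ is $k$-simple. Moreover, $K(H^*)\le j+C_1\log_2k$ for a constant $C_1$.

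Choose the largest $j\in\{0,\ldots,n'-3\}$ with $j+C_1\log_2k<b(H)$. Then $H>H^*$ and $j\ge\min\{k,b(H)\}-O(\log k)$. Lemma 2 and (11) give $\Gamma_{\xi_U}^\star\ge c2^{k'+j}$. If there is no such $j$, then $b(H)=O(\log k)$ and Step 3 suffices. ∎

## 5 Implications for learned predictors

The coverage bounds determine the prediction error that a given training guarantee can conceal.

**Corollary 2 (Minimax prediction error).** Fix $\eta>0$. For all sufficiently large $k$ and all $H\ge4^k$,
$$S^\star_{\xi_\bot}(k,H,\eta)=\Theta(\eta\,k2^k),\qquad
S^\star_{\xi_U}(k,H,\eta)=\eta\,2^{k+\min\{k,b(H)\}+O(\log k)}.$$
If also $b(H)\ge k$, then $S^\star_{\xi_U}(k,H,\eta)=\Theta(\eta\,4^k2^{-K(k)})$.

*Proof.* Equation (2) gives $S_\xi^\star\le C(k+\eta\Gamma_\xi^\star)$, and the second term dominates for large $k$. Each lower bound in Theorems 2 and 3 comes from a fan to which Lemma 2 applies. Its value $G$ tends to infinity and satisfies $G\le\Gamma_\xi^\star=o(4^k)$. Thus $4\le\eta G\le H$ for large $k$, and Lemma 2 gives $S_\xi^\star\ge\eta G/8$. ∎

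**The price of interaction.** With optimal behavior, the AIXI mixture exceeds the passive order $\eta2^k$ by exactly a factor $\Theta(k)$. In the estimable mixture the corresponding factor eventually reaches $\Theta(2^{k-K(k)})$. The targets are the same in both cases, and none of them ever stalls. The difference comes from auxiliary environments that serve these targets on some branches and stall on others. Restricting a prior to environments that always respond can therefore nearly square the approximation penalty.

**Rare histories.** Proposition 5 of Suwandi (2026) bounds the continuation KL after a history $h$ by $\eta/P_\xi^\beta(h)$. Under $\xi_\bot$ and $\beta^\star$, this is at most $C\eta(K(h)+2)2^{K(h)}$ at every history simultaneously. Independent universal guesses for the task and the policy guarantee only $C\eta4^{K(h)}$.

## 6 Scope, limitations, and open problems

**Idealized behavior.** The optimal policies are mathematical benchmarks. Proposition 1 rules out one computable policy that attains the optimal order for all $k$. The results concern population KL and worst-case predictors, and they do not show that a particular training method realizes the lower bounds. They also concern prediction under a computable target policy, and they give no regret bound for an unrestricted planner.

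**Open problems.** Theorem 2 uses a horizon exponential in $k$. We do not know whether the factor $k$ is already necessary at horizon $O(k)$. The $O(\log k)$ term in the intermediate range of Theorem 3 is also undetermined. Finally, it would be useful to know which resource-bounded priors contain enough auxiliary environments to avoid the second payment.

## 7 Conclusion

Whether task rarity and policy rarity compound depends on both the behavior policy and the prior. In the mixture of AIXI, one policy covers every computable pair at the optimal order $k2^k$. In the estimable mixture, nearly the same order is available at computably bounded horizons. Beyond them, each further bit needed to describe a bound on the horizon costs one bit of coverage, up to logarithmic terms, until the shared information has been paid for twice.

## References

- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.
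- S. Banerjee, V. Gkatzelis, S. Hossain, B. Jin, E. Micha, and N. Shah. Proportionally fair online allocation of public goods with predictions. *IJCAI*, 2023.
- B. Bauwens. Influence tests I: Ideal composite hypothesis tests, and causal semimeasures. arXiv:0912.2688, 2009.
- B. Bauwens. Asymmetry of the Kolmogorov complexity of online predicting odd and even bits. *STACS*, 2014. arXiv:1307.4007.
- B. Bauwens and G. Kuznetsov. Solomonoff induction of selected bits and online classification. arXiv:2610.18632, 2026.
- B. Bauwens and M. Marchenko. Space-bounded online Kolmogorov complexity is additive. arXiv:2502.02777, 2025.
- A. Chernov, A. Shen, N. Vereshchagin, and V. Vovk. On-line probability, complexity and randomness. *ALT*, 2008.
- M. Hutter. *Universal Artificial Intelligence*. Springer, 2005.
- M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Third edition, Springer, 2008.
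- Q. Li and S.-H. Teng. Approximate Solomonoff induction: On the robustness of learned universal predictors. arXiv:2610.29289, 2026.
- R. C. Suwandi. Approximate universal prediction under interaction. arXiv:2610.33842, 2026.
- N. Vereshchagin and A. Shen. Algorithmic statistics: Forty years later. In *Computability and Complexity*, Springer, 2017.
- C. Wyeth and M. Hutter. Formalizing embeddedness failures in universal artificial intelligence. arXiv:2505.17882, 2025.
- T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.
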